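# A Modified Conjugate Gradient Method for Convex-Constrained Equations under the Minty Condition, with Sharp Spectrum-Dependent Evaluation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify the Polak–Ribière–Polyak (PRP) projection method of Guan and Wang for solving $F(x)=0$ on a closed convex set. For continuous maps satisfying the Minty condition, we bound the number of evaluations of $F$ in terms of a modulus of continuity and the spectrum of a matrix that controls the increments of $F$. The method needs to know neither. For every modulus and every spectrum, the bound is optimal among deterministic methods, up to constant factors in the count and the residual, provided that the initial radius is of the order of the distance to the solution. For a Lipschitz map whose spectrum decays like $i^{-\alpha}$, the method needs $O(\varepsilon^{-2/(1+\alpha)})$ evaluations in any dimension, in place of $O(\varepsilon^{-2})$. In high dimension, this order is optimal even for monotone maps. Only evaluations of $F$ are counted; each iteration also solves a convex program.

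## 1. Introduction

Large systems of nonlinear equations arise from optimality conditions, equilibrium models, and sparse recovery, and their unknowns are often constrained. We consider the problem

$$F(x)=0,\qquad x\in S, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and $S$ is nonempty, closed, and convex. The usual hypothesis is monotonicity, that is, $(F(x)-F(x'))^T(x-x')\ge0$ for all $x,x'$. If $x^*$ solves (1), monotonicity implies the weaker *Minty condition*

$$F(x)^T(x-x^*)\ge 0\qquad\text{for all }x. \tag{2}$$

Conjugate gradient projection methods search along $d_k=-F(x_k)+\beta_kd_{k-1}$ for a trial point $z_k$. By (2), the vector $F(z_k)$ defines a hyperplane separating $x_k$ from $x^*$, and the next iterate is obtained by projection [2–4]. Guan and Wang [1] used a modified PRP parameter $\beta_k$. They proved that $\liminf_k\|F(x_k)\|=0$ when $F$ is monotone and Lipschitz continuous and (1) has a solution.

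Stronger results are known. Ou and Li [5], Jin et al. [6], and Hamiss et al. [7] obtained convergence of related methods without Lipschitz continuity. For Lipschitz maps, the standard bound for reaching $\|F(x)\|\le\varepsilon$ is $O(\varepsilon^{-2})$ evaluations; Kimiaei et al. [8] give a recent unconstrained analysis. Dang and Lan [9] proved an $O(\varepsilon^{-2/\nu})$ bound for $\nu$-Hölder variational inequalities under a Minty condition, and Anagnostides et al. [10] gave a bound polynomial in $n$ and $\ln(1/\varepsilon)$ in the Lipschitz case.

For monotone Lipschitz maps with $S=\mathbb R^n$, anchoring gives $O(\varepsilon^{-1})$ [11]. With a constraint, however, the variational inequality is a weaker problem than (1). For $F(u,v)=(v,-u)$ and $S=\{v=0\}$, every point of $S$ solves the former, but only the origin solves (1). Bounds that improve with spectral decay are classical for the linear conjugate gradient method [12], and Liu et al. [13] obtained such bounds for minimization with Lipschitz Hessians. We know of no published bound of this kind for (1).

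In this paper, we obtain one. Call $\omega:[0,\infty)\to[0,\infty)$ a *modulus* if it is continuous, concave, and increasing, with $\omega(0)=0$. Suppose that

$$F(x)-F(x')=Bw\quad\text{for some }w\text{ with }\|w\|\le\omega(\|x-x'\|), \tag{3}$$

where $B$ is a fixed symmetric matrix with eigenvalues $L=s_1\ge\dots\ge s_n\ge0$ and $L>0$. Lipschitz continuity is the case $B=LI$, $\omega(t)=t$. On a ball, every continuous map satisfies (3) for some $B$ and $\omega$. With $h(t)=t\omega(t)$ and $\ln_+t=\ln\max\{t,1\}$, define

$$\Psi(t)=\sum_{i=1}^n\ln_+\frac{s_ih(t)}{Lh(\delta)},\qquad T(\delta,D)=1+\inf_{t>0}\Big\{\frac{D^2}{t^2}+\Psi(t)\Big\}. \tag{4}$$

Assume (2), (3), and $\|x_0-x^*\|\le D$. We prove the following.

- Given the radius $D$, but not $B$, $\omega$, or $\delta$, our method finds $x\in S$ with $\|F(x)\|\le4L\omega(\delta)$ in $O(T(\delta,D))$ evaluations, for all $\delta\le D$ simultaneously. An underestimate of $D$ costs only a logarithmic factor.
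- For $S=\mathbb R^n_+$ and every spectrum and modulus, any deterministic method needs $\Omega(T(\delta,D))$ evaluations in the worst case to get below $L\omega(\delta)/4$.
- For monotone Lipschitz maps, this lower bound holds up to a factor $\ln\ln(16+D/\delta)$. It holds up to a constant for flat, polynomially decaying, and exponentially decaying spectra.

The method keeps the PRP direction and the separating hyperplane of [1], but changes the line search and the projection. Its ingredients have earlier sources. Dilating the space along a difference of two residuals is due to Shor and Zhurbenko [14], and our determinant count is of the kind used in [15]. The projection is a regularized form of the method of inscribed ellipsoids [16]; regularized log-determinant potentials also occur in [17, 18]. Trial points supply strict cuts for an ellipsoid method in [10]. Our lower bound smooths the nested boxes of Nemirovsky and Yudin [19].

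Section 2 presents the method with fixed parameters. Section 3 makes the parameters adaptive and contains the main theorem. Section 4 gives the lower bounds and examples, and Section 5 concludes.

## 2. A Variable-Metric Modified PRP Method

Write $F_k=F(x_k)$ and $\|v\|_Q=(v^TQv)^{1/2}$ for a positive definite matrix $Q$. We use the direction

$$d=\begin{cases}-QF_k,&k=0,\\ -QF_k+\beta_kd_{k-1},&k\ge1,\end{cases}\qquad
\beta_k=\frac{F_k^TQv}{\zeta}-\frac{\|v\|_Q^2}{\zeta^2}F_k^Td_{k-1}, \tag{5}$$

where $v=F_k-F_{k-1}$ and $\zeta=\max\{4\|v\|_Q\|d_{k-1}\|_{Q^{-1}},\|F_{k-1}\|_Q^2\}$. This is the parameter of [1], written in the metric $Q$ with a scale-free safeguard. Our bounds also hold with $\beta_k=0$; the gain comes from the metric and the projection.

Let $x_0\in S$ and $\tau>0$. Given nonzero vectors $g_0,\dots,g_{k-1}$, the iterate $x_k$ is the optimal $c$ in the problem

$$\begin{aligned}\min_{c\in S,\;V\succ0}\quad&\varphi(c,V)=\frac{\|c-x_0\|^2}{2\tau^2}+\frac12\Big(\operatorname{tr}\frac V{\tau^2}-n-\ln\det\frac V{\tau^2}\Big)\\ \text{subject to}\quad&g_j^T(c-x_j)+\|g_j\|_V\le0,\qquad 0\le j<k.\end{aligned}\tag{6}$$

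Thus an ellipsoid with center $c\in S$ must lie in all the half-spaces found so far. In the variables $(c,V^{1/2})$, problem (6) is convex, and its objective is strictly convex with compact sublevel sets. Hence it has a unique solution whenever it is feasible. Denote its value by $\varphi_k$, with $\varphi_k=+\infty$ if it is infeasible. For $k=0$, the solution is $(x_0,\tau^2I)$ and $\varphi_0=0$.

**Algorithm 1.** Choose $R>0$, an integer $N\ge1$, and $\rho\in(0,R]$. Set $\tau=R/\sqrt N$, $P=16\tau^2I$, and $k=K=0$.

1. Evaluate $F_k$. If $F_k=0$, stop.
2. Set $Q=P$ if $\|F_k\|_P\ge\rho\|F_k\|$, and $Q=\rho^2I$ otherwise. Compute $d$ by (5), and set $z=x_k+d/\|F_k\|_Q$ and $y=F(z)-F_k$.
3. If the second choice of $Q$ was made and $\|y\|>\|F_k\|/4$, halve $\rho$ and return to Step 2.
4. If $\|y\|_P\le\|F_k\|_Q/4$, go to Step 5. Otherwise, exit if $K=N$. If $K<N$, increase $K$ by one, replace $P$ by $P-Pyy^TP/(2\|y\|_P^2)$, and return to Step 2.
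5. Set $d_k=d$, $z_k=z$, and $g_k=F(z)$. If $\varphi_{k+1}>N$, exit. Otherwise, obtain $x_{k+1}$ from (6), increase $k$ by one, and go to Step 1.

The update in Step 4 adds $yy^T/\|y\|_P^2$ to $P^{-1}$. It therefore keeps $P$ positive definite, decreases it, and halves its determinant.

**Lemma 1.** *In Step 5, $g_k\neq0$ and*

$$g_k^T(x_k-z_k)\ge\tfrac14\|g_k\|_P. \tag{7}$$

*Every trial point satisfies $\|z-x_k\|_{Q^{-1}}\le4/3$. All evaluations take place within distance $7R$ of $x_0$.*

*Proof.* The Cauchy–Schwarz inequality gives $|\beta_k|\,\|d_{k-1}\|_{Q^{-1}}\le(\frac14+\frac1{16})\|F_k\|_Q\le\frac13\|F_k\|_Q$. Hence

$$F_k^Td\le-\tfrac23\|F_k\|_Q^2,\qquad\|d\|_{Q^{-1}}\le\tfrac43\|F_k\|_Q.$$

In Step 5, both $\|y\|_Q$ and $\|y\|_P$ are at most $\|F_k\|_Q/4$. Since $\|F_k\|_P\le\|F_k\|_Q$, we obtain

$$g_k^T(x_k-z_k)=-\frac{(F_k+y)^Td}{\|F_k\|_Q}\ge\tfrac13\|F_k\|_Q>0,\qquad\|g_k\|_P\le\tfrac54\|F_k\|_Q.$$

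This proves (7). Finally, $Q\preceq16R^2I$ gives $\|z-x_k\|\le16R/3$, and $\varphi_k\le N$ gives $\|x_k-x_0\|\le\sqrt2R$. □

We now turn to convergence. Let $\Omega$ be a set containing all points at which $F$ is evaluated.

**Assumption 1.**

(i) Problem (1) has a solution $x^*$ with $\|x^*-x_0\|\le D$ for which (2) holds on $\Omega$.

(ii) Condition (3) holds for all $x,x'\in\Omega$.

Concavity implies that $\omega$ is subadditive and that, for $c\ge1$ and $r>0$,

$$\omega(ct)\le c\,\omega(t),\qquad c\,h(t)\le h(ct)\le c^2h(t),\qquad\min\{1,t/r\}\le\omega(t)/\omega(r). \tag{8}$$

The next lemma shows that each cut makes progress that is independent of $n$ and $S$.

**Lemma 2.** *Whenever Step 5 is reached, $\varphi_{k+1}\ge\varphi_k+1/40$.*

*Proof.* Let $(x_k,V)$ solve (6). Write an arbitrary pair as $(x_k+V^{1/2}\xi,\ V^{1/2}A^2V^{1/2})$, where $A\succ0$ and $\xi\in S'=V^{-1/2}(S-x_k)$. Put

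$$W=V/\tau^2,\qquad\gamma=V^{1/2}(x_k-x_0)/\tau^2,\qquad u_j=V^{1/2}g_j/\|g_j\|_V.$$

The objective exceeds $\varphi_k$ by

$$\eta=\gamma^T\xi+\tfrac12\|\xi\|_W^2+\tfrac12\operatorname{tr}\big(W(A^2-I)\big)-\ln\det A.$$

The constraints with $j<k$ become $u_j^T\xi+\|Au_j\|\le b_j$, where $\|u_j\|=1$ and $b_j\ge1$. This is a convex program in $(\xi,A)$ with solution $(0,I)$ and Slater point $(0,I/2)$. So there are multipliers $\lambda_j\ge0$, which vanish unless $b_j=1$, such that

$$W+\sum_j\lambda_ju_ju_j^T=I,\qquad\Big(\gamma+\sum_j\lambda_ju_j\Big)^T\xi\ge0\quad\text{for all }\xi\in S'. \tag{9}$$

Suppose that $(\xi,A)$ satisfies the constraints for all $j\le k$ and that $\eta<1/40$. Put $E=A-I$ and $\sigma_j=-u_j^T\xi-u_j^TEu_j$. If $\lambda_j>0$, then $\sigma_j\ge0$, because $u_j^TAu_j\le\|Au_j\|$. By (9),

$$\sum_j\lambda_j\sigma_j\le\gamma^T\xi-\operatorname{tr}E+\operatorname{tr}(WE).$$

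Since $\frac12\operatorname{tr}(W(A^2-I))\ge\operatorname{tr}(WE)$, it follows that

$$\eta\ge\sum_j\lambda_j\sigma_j+\tfrac12\|\xi\|_W^2+\big(\operatorname{tr}E-\ln\det(I+E)\big).$$

All three terms are nonnegative. The function $t-\ln(1+t)$ exceeds $1/40$ for $|t|\ge1/4$ and is at least $t^2/3$ for $|t|\le1/4$. Therefore $A\succ\frac34I$, and the Frobenius norm satisfies $\|E\|_F^2\le3\eta$.

Using (9), the inequality $(u_j^TEu_j)^2\le u_j^TE^2u_j$, and the Cauchy–Schwarz inequality, we get

$$\|\xi\|^2=\|\xi\|_W^2-\sum_j\lambda_j(u_j^T\xi)(\sigma_j+u_j^TEu_j)\le2\eta+(\eta+\|E\|_F)\|\xi\|\le0.05+0.3\|\xi\|.$$

Thus $\|\xi\|<1/2$. But the new constraint is $u_k^T\xi+\|Au_k\|\le0$, which forces $\|\xi\|>3/4$. This is a contradiction. □

**Lemma 3.** *If Assumption 1(i) holds and $R\ge D$, then $\varphi_{k+1}\le N$ in Step 5.*

*Proof.* Consider the pair $(x^*,P/16)$ with the current matrix $P$. Since $P$ only decreases, (2) and (7) give, for $j\le k$,

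$$g_j^T(x^*-x_j)+\tfrac14\|g_j\|_P\le g_j^T(x^*-z_j)\le0.$$

So the pair is feasible. Moreover, $P/16\preceq\tau^2I$ and $\det(P/(16\tau^2))=2^{-K}$. Its value is therefore at most $D^2/(2\tau^2)+(K\ln2)/2\le N$. □

**Lemma 4.** *Suppose that Assumption 1(ii) holds and that initially $\rho\ge\delta/3$. As long as all iterates satisfy $\|F_k\|>4L\omega(\delta)$, we have $\rho\ge\delta/3$, and the test in Step 4 fails at most $5\Psi(200\tau)$ times.*

*Proof.* If $\rho$ is halved, then $L\omega(\delta)<\|y\|\le L\omega(4\rho/3)$. The new value of $\rho$ therefore exceeds $3\delta/8$.

Consider a failure in Step 4. If $Q=\rho^2I$ was chosen, Step 3 gives $\rho\|y\|\le\|F_k\|_Q/4<\|y\|_P\le4\tau\|y\|$. So $Q\preceq16\tau^2I$ for either choice of $Q$, and $\|z-x_k\|\le16\tau/3$. Consequently,

$$y=Bw,\qquad\|w\|\le\tfrac{16}3\omega(\tau),\qquad\|y\|_P>\tfrac14\rho\|F_k\|>\tfrac13Lh(\delta).$$

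Put $M=16\tau^2P^{-1}\succeq I$ and $u=4\tau y/\|y\|_P$. The update replaces $M$ by $M+uu^T$, and $u^TM^{-1}u=1$. The estimates above give

$$uu^T\preceq\tfrac14H^2,\qquad H=\frac{128\,h(\tau)}{Lh(\delta)}B.$$

Let $Z$ be obtained from $H^2$ by replacing every eigenvalue at most $1$ by zero. Then $H^2\preceq I+Z\preceq M+Z$, so $u^T(M+Z)^{-1}u\le1/4$. Each update thus doubles $\det M$ and multiplies $\det(M+Z)$ by at most $5/4$. This also applies to the update omitted at an exit.

The ratio $\det(M+Z)/\det M$ is always at least $1$. Initially, its logarithm is

$$\ln\det(I+Z)\le2\sum_i\ln_+\frac{128\sqrt2\,s_ih(\tau)}{Lh(\delta)}\le2\Psi(200\tau),$$

by (8). The number of failures is therefore at most $2\Psi(200\tau)/\ln(8/5)\le5\Psi(200\tau)$. □

**Theorem 1.** *Suppose that Assumption 1 holds on the ball of radius $7R$ about $x_0$, and let $0<\delta\le3\rho$ initially. Follow Algorithm 1 until it exits or finds an iterate with $\|F_k\|\le4L\omega(\delta)$.*

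*(a) It makes at most $84N$ evaluations, apart from one for each halving of $\rho$, and $\rho$ stays at least $\delta/3$.*

*(b) If $R\ge D$, it does not exit in Step 5.*

*(c) If $N\ge200^2\,T(\delta,R)$, it does not exit in Step 4.*

*In particular, if both conditions hold, it finds such an iterate.*

*Proof.* By Lemma 2, every evaluated iterate has $k\le40N$. There are thus at most $40N+1$ iterates and $40N+1$ accepted trial points. At most $N+1$ trial points fail in Step 4. Together with Lemma 4, this proves (a). Part (b) is Lemma 3.

For (c), write $T=T(\delta,R)$ and choose $t$ with $R^2/t^2+\Psi(t)<T$. Then $t>R/\sqrt T\ge200\tau$. By Lemma 4, an exit in Step 4 would require $N+1\le5\Psi(200\tau)\le5\Psi(t)<5T\le N$, which is impossible. □

## 3. An Improvement

Suitable values of $R$ and $N$ depend on unknown quantities. By Theorem 1, however, each exit of Algorithm 1 identifies a parameter that is too small. This leads to the following method.

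**Algorithm 2.** Choose $x_0\in S$ and $R_0>0$. Set $R=\rho=R_0$ and $N=1$.

1. Run Algorithm 1 from $x_0$ with the current $R$, $N$, and $\rho$. Keep its final value of $\rho$. If it stops at a solution, stop.
2. If it exits in Step 4, double $N$. If it exits in Step 5, double $R$. Return to Step 1.

**Theorem 2.** *Let $\bar R=\max\{R_0,D\}$, and suppose that Assumption 1 holds on the ball of radius $14\bar R$ about $x_0$. For every $\delta\in(0,R_0]$, Algorithm 2 produces an iterate $x\in S$ with $\|F(x)\|\le4L\omega(\delta)$ within*

$$C\Big(1+\ln\frac{\bar R}{R_0}\Big)\,T(\delta,\bar R) \tag{10}$$

*evaluations of $F$, where $C$ is an absolute constant.*

*Proof.* By (4), $T$ is nondecreasing in its second argument, and

$$T(\delta,cR)\le c^2T(\delta,R)\quad(c\ge1),\qquad T(\delta,R)\ge1+\ln_+(R/\delta). \tag{11}$$

The second inequality follows from $\Psi(t)\ge\ln_+(t/\delta)$ and $R^2/t^2\ge\ln(R/t)$.

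Consider the computation up to the first iterate with the required residual. By induction over the runs, Theorem 1 applies to each of them, and $R$ is doubled only when $R<D$. Thus $R\le2\bar R$, and $R$ is doubled at most $\lceil\log_2(\bar R/R_0)\rceil$ times. Likewise, $N$ is doubled only when $N<200^2T(\delta,2\bar R)$. So we always have $N\le\bar N=8\cdot200^2\,T(\delta,\bar R)$.

The runs that exit in Step 4 use distinct powers of two for $N$, and these sum to at most $2\bar N$. The parameter $\rho$ is halved at most $\log_2(3R_0/\delta)$ times in all. The number of evaluations is therefore at most

$$84\bar N\big(3+\lceil\log_2(\bar R/R_0)\rceil\big)+\log_2(3R_0/\delta).$$

By (11), this is bounded by (10). □

The conclusion of the theorem in [1] follows for Algorithm 2 without monotonicity or Lipschitz continuity.

**Corollary 1.** *Let $F$ be continuous, and let (2) hold at some solution of (1). Then Algorithm 2 either stops at a solution or generates bounded iterates in $S$ whose residuals have lower limit zero.*

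*Proof.* On the ball in Theorem 2, $F$ is bounded and uniformly continuous. So for each $\eta>0$ there is $L_\eta\ge0$ with $\|F(x)-F(x')\|\le\eta+L_\eta\|x-x'\|$. Hence (3) holds with $B=I$ and the modulus $\omega(t)=t+\inf_{\eta>0}(\eta+L_\eta t)$. Let $\delta\to0$ in Theorem 2. □

## 4. Lower Bounds and Examples

In this section, we show that Theorem 2 is sharp and then evaluate its bound. The symbol $\Delta$ denotes the difference between the values of a quantity at two arguments. We begin with a regularized rule for selecting the first largest entry of a vector.

**Lemma 5.** *Fix weights $\mu_1\ge\dots\ge\mu_\ell>0$. For each $f\in\mathbb R^\ell$, there is a unique probability vector $\pi=\pi(f)$ such that, for some $\theta$,*

$$f_k+\mu_k\sum_{j>k}\pi_j\le\theta\quad\text{for all }k,\quad\text{with equality if }\pi_k>0. \tag{12}$$

*It has the following properties.*

*(a) $\Delta f^T\Delta\pi\ge\frac12\sum_k\mu_k(\Delta\pi_k)^2$.*

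*(b) If $f_k\le\max_{j\le\ell'}f_j$ for all $k>\ell'$, then $\pi(f)$ equals $\pi(f_1,\dots,f_{\ell'})$ followed by zeros.*

*(c) If $f_k+\mu_k\le f_\ell$ for all $k<\ell$, then $\pi_\ell=1$.*

*Proof.* Define $(G\pi)_k=\mu_k\sum_{j\le k}\pi_j$. Condition (12) is the variational inequality on the simplex for the map $\pi\mapsto G\pi-f-\mu$. With $\mu_{\ell+1}=0$, summation by parts gives

$$2\xi^TG\xi=\sum_k\mu_k\xi_k^2+\sum_k(\mu_k-\mu_{k+1})\Big(\sum_{j\le k}\xi_j\Big)^2\ge\sum_k\mu_k\xi_k^2.$$

The map is thus strongly monotone, which gives existence and uniqueness. Adding the variational inequalities for two vectors $f$ gives (a). The vectors described in (b) and (c) satisfy (12), so these parts follow from uniqueness. □

**Lemma 6.** *Let $m,J\ge1$ be integers and let $b,r>0$. Suppose that a deterministic rule chooses $mJ$ points of $\mathbb R^m$, each depending on the answers to the previous ones. The answers can be given so that there exist $p:\mathbb R^m\to\mathbb R^m$, $\chi:\mathbb R^m\to[0,1]$, and $u^*\in[0,4r]^m$ with the following properties.*

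*(a) At every chosen point $u$, the answer is $p(u)$, and $\chi(u)=0$.*

*(b) $p(u^*)=0$, $\chi(u^*)=1$, and $\|p\|\le b$ everywhere.*

*(c) For any two points,*

$$\Delta p^T\Delta u\ge\frac r{24b}\|\Delta p\|^2,\qquad\Delta p^T\Delta u\ge5br\,32^{-J}(\Delta\chi)^2. \tag{13}$$

*In particular, $p$ and $\chi$ are Lipschitz continuous with constants $24b/r$ and $3\cdot6^J/r$.*

*Proof.* Divide the queries into phases $j=0,\dots,J-1$ of length $m$. Put $r_j=4^{-j}r$, $b_j=8^{-j}b$, and $c^0=(2r,\dots,2r)^T$. We construct centers $c^j$ and an ordered list of affine functions $f_k$.

At a query $u$ in phase $j$, choose a coordinate $i$ that maximizes $|u_i-c^j_i|$ among those not yet used in this phase. Set $c_i^{j+1}=c_i^j\pm r_j$, with the sign chosen so that $|u_i-c_i^{j+1}|=|u_i-c_i^j|+r_j$. Append the two functions

$$u'\mapsto\pm b_j(u'_i-c_i^{j+1})-\tfrac23b_jr_j,$$

each with weight $b_jr_j/3$. Answer with $\sum_k\pi_k(f(u))\nabla f_k$, computed from the current list. After the last query, append $f_\ell\equiv0$ with the same weight as its predecessor. Using the complete list, define

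$$p(u)=\sum_k\pi_k(f(u))\nabla f_k,\qquad\chi(u)=\pi_\ell(f(u)),\qquad u^*=c^J.$$

Note that $\|c^{j'}-c^{j+1}\|_\infty\le r_j/3$ for $j'>j$.

(a) Let $u$ be a query in phase $j$, and put $\varrho=\|u-c^{j+1}\|_\infty$. By the choice of $i$, we have $\varrho\ge r_j$, and this maximum is attained at a coordinate that has been used by the time $u$ is answered. Hence one of the functions then listed has the value

$$b_j\varrho-\tfrac23b_jr_j\ge\tfrac13b_j\varrho$$

at $u$. No later function of phase $j$ exceeds this value. Functions of later phases are at most $(b_j/8)(\varrho+r_j/3)\le b_j\varrho/6$ at $u$, and $f_\ell=0$. Lemma 5(b) now gives (a).

(b) Every function of phase $j$ satisfies $f_k(u^*)+\mu_k\le0$. By Lemma 5(c), $p(u^*)=0$ and $\chi(u^*)=1$. Also, $\|u^*-c^0\|_\infty\le4r/3$, and all gradients have norm at most $b$.

(c) Lemma 5(a) gives $\Delta p^T\Delta u\ge\frac12\sum_k\mu_k(\Delta\pi_k)^2$. The term $k=\ell$ yields the second inequality in (13). Each coordinate occurs in two functions per phase. Applying the Cauchy–Schwarz inequality in each coordinate gives

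$$\|\Delta p\|^2\le\Big(\sum_j\frac{6b_j}{r_j}\Big)\sum_k\mu_k(\Delta\pi_k)^2\le\frac{24b}r\Delta p^T\Delta u.\qquad\square$$

In the next theorem, a method knows all the data except $F$ and may evaluate $F$ anywhere in $\mathbb R^n$. It must evaluate $F$ at the point it returns, which costs at most one extra evaluation.

**Theorem 3.** *Fix $n$, a modulus $\omega$, a spectrum $(s_i)$, and $D,\delta>0$. Let $S=\mathbb R^n_+$, $x_0=0$, and $B=\operatorname{diag}(s_i)$. Consider a deterministic method that is to return $x\in S$ with $\|F(x)\|<L\omega(\delta)/4$ within $q$ evaluations. There is an absolute constant $c>0$ such that the following hold.*

*(a) If the method succeeds for every $F$ satisfying Assumption 1 on $\mathbb R^n$, then $q\ge c\,T(\delta,D)$.*

*(b) If $\omega(t)=t$ and the method succeeds for every monotone $F$ in that class, then*

$$q\ge\frac{c\,T(\delta,D)}{\ln\ln(16+D/\delta)}.$$

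*The denominator can be replaced by a constant depending only on $\alpha\geq 0$ if $s_i=Li^{-\alpha}$ or $s_i=Le^{-\alpha(i-1)}$. It can be replaced by a constant multiple of $l$ if the $s_i$ take at most $l$ distinct positive values.*

*Proof.* In this proof, subscripts on $x$ and $F$ denote coordinates. Put

$$a=\tfrac14L\omega(\delta),\qquad\tau=\frac D{1600\sqrt q},\qquad t_i=\ln_+\frac{s_ih(\tau)}{Lh(\delta)}.$$

Since $T(\delta,D)\le1+1600^2q+\sum_it_i$, it suffices to bound $\sum_it_i$.

*Step 1: the first term.* For $\vartheta\in[0,D]$, let $F_1(x)=a\max\{-1,\min\{1,(x_1-\vartheta)/\delta\}\}$, and let the other components vanish. This map is monotone and satisfies Assumption 1 by (8).

Starting from $[0,D]$, keep at each query a half of the current interval whose interior does not contain $x_1$. Answer $F_1=a$ or $F_1=-a$ according as $x_1$ lies to the right or to the left of that half. If $2^{-q}D\ge2\delta$, all answers agree with the choice of $\vartheta$ as the final midpoint, and the method fails. Hence $2^{-q}D<2\delta$, and (8) gives $t_1\le2\ln_+(D/\delta)\le3q$.

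*Step 2: a hard map.* Fix $1\le m\le\min\{q,n-1\}$ and put $r=D/(4\sqrt m)$. Let $J_i$ be the largest integer $J\ge1$ such that

$$400^J\le\frac{s_ih(r)}{Lh(\delta)}, \tag{14}$$

and let $J_i=0$ if there is none. Since $\tau\le r/400$, we have $t_i\le6J_i$. We claim that

$$q>\sum_{i=2}^{m+1}J_i\quad\text{in case (a)},\qquad q>mJ_{m+1}\quad\text{in case (b)}. \tag{15}$$

Assume that the right side is positive, since otherwise there is nothing to prove. In case (a), group the coordinates $2,\dots,m+1$ with $J_i=J\ge1$ into a block indexed by $J$. In case (b), put all these coordinates into one block with index $J=J_{m+1}$.

Let $u_J$ be the part of $x$ in block $J$, and let $s^{(J)}$ be the smallest $s_i$ in that block. We will take maps $p_J,\chi_J$ from Lemma 6 with the parameters $J$, $r$, and

$$b^{(J)}=\tfrac17\,12^{-J}s^{(J)}\omega(r).$$

Put $\Gamma_J=\min_{J'<J}\chi_{J'}(u_{J'})$, where an empty minimum is $1$, and $\Gamma=\min_J\chi_J(u_J)$. Define $F$ to be $\Gamma_Jp_J(u_J)$ on block $J$, and let

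$$F_1(x)=a\Big(1-\Gamma+\operatorname{sign}(x_1)\frac{\omega(|x_1|)}{\omega(\delta)}\Big).$$

All other components of $F$ are zero.

Apply Lemma 6 to the blocks successively, in increasing order of $J$, padding with arbitrary queries if the method stops early. While block $J$ is being treated, the earlier blocks are already determined and $\chi_J=0$ at each query. The later blocks of $F$ therefore vanish there, and $\Gamma=0$. Thus every answer can be given, and $F_1\ge a$ at every query in $S$. The total number of these queries is the right side of (15). So (15) follows once we show that $F$ belongs to the class.

*Step 3: verification.* Let $x^*$ consist of the points $u_J^*$ and zeros. Then $x^*\in S$, $\|x^*\|\le4r\sqrt m=D$, and $F(x^*)=0$.

By Lemma 6 and (8),

$$\|\Delta(\Gamma_Jp_J)\|\le7\cdot6^Jb^{(J)}\min\{1,\|\Delta x\|/r\}\le2^{-J}s^{(J)}\omega(\|\Delta x\|).$$

By (14) and (8), $r\ge20^J\delta$ for each block. Hence $|\Delta\Gamma|\le\min\{1,\|\Delta x\|/\delta\}$, and

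$$|\Delta F_1|\le3a\,\frac{\omega(\|\Delta x\|)}{\omega(\delta)}=\tfrac34L\,\omega(\|\Delta x\|).$$

Since $\frac9{16}+\sum_{J\ge1}4^{-J}<1$, condition (3) holds.

Next, (13) and (14) give

$$\Delta p_J^T\Delta u_J\ge\tfrac57\,384^{-J}s^{(J)}h(r)(\Delta\chi_J)^2\ge2a\delta(\Delta\chi_J)^2. \tag{16}$$

Put $\sigma=1-\Gamma$. The first block with $1-\chi_J\ge\sigma/2$ has $\Gamma_J\ge1/2$. Applying (16) to $u_J$ and $u_J^*$ yields

$$\sum_J\Gamma_Jp_J(u_J)^T(u_J-u_J^*)\ge2a\delta\sum_J\Gamma_J(1-\chi_J)^2\ge\tfrac14a\delta\sigma^2.$$

If $x_1\ge0$ or $x_1\le-\delta$, then $x_1F_1\ge0$. Otherwise, (8) gives $x_1F_1\ge a(\sigma x_1+x_1^2/\delta)\ge-a\delta\sigma^2/4$. This proves (2).

In case (b), there is one block and $\omega(t)=t$. By (16),

$$\Delta F^T\Delta x\ge2a\delta(\Delta\chi_J)^2-a\,\Delta\chi_J\,\Delta x_1+\frac a\delta(\Delta x_1)^2\ge0,$$

so $F$ is monotone. This completes the proof of (15).

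*Step 4: summation.* For $n=1$, Step 1 suffices. Otherwise, in case (a), take $m=\min\{q,n-1\}$. If $m=q$, then (15) forces $J_{m+1}=0$, so $t_i=0$ for $i>m$. In either event, $\sum_it_i\le3q+6q$, which proves (a).

In case (b), apply (15) with $m=i-1$. Together with Step 1, this gives $t_i\le12q/i$ for $i\le q$ and $t_i=0$ for $i>q$. Also, $t_i\le\Lambda=\max\{12,2\ln_+(D/\delta)\}$. Splitting the sum at $i=12q/\Lambda$, we obtain

$$\sum_it_i\le12q\big(2+\ln(\Lambda/12)\big),$$

which is the general bound in (b).

For the special spectra, let $k\le q$ be the last index with $t_k>0$, if there is one. Polynomial decay gives $\sum_it_i=kt_k+\alpha\sum_{i\le k}\ln(k/i)\le(12+\alpha)q$. For exponential decay, $t_1,\dots,t_k$ is an arithmetic progression, with sum at most $kt_{\lceil k/2\rceil}\le24q$. Finally, each group of equal values $s_i$ contributes at most $12q$. □

When $R_0$ is within a constant factor of $D$, Theorems 2 and 3(a) match up to constant factors in the count and a factor $16$ in the residual. For $\omega(t)=t^\nu$, we have $T(\delta/c,D)=T(\delta,cD)$. By (11), the factor $16$ then changes the count only by a constant depending on $\nu$.

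Condition (3) is easy to check when $F(x)=A\Phi(x)-b$ and $\Phi$ has modulus $\omega$. One can take $B=(AA^T)^{1/2}$, so the $s_i$ are the singular values of $A$. This covers affine maps and the monotone maps $AG(A^Tx)-b$ with $G$ monotone and Lipschitz, such as the gradient in logistic regression. Increasing the eigenvalues of $B$ preserves (3), so upper estimates of the $s_i$ suffice.

In the following problems, $R_0=D\ge\delta$ and $\varepsilon=4L\omega(\delta)$.

**Problem 1 (flat spectrum or low rank).** Let $s_1=\dots=s_m=L$, let the other $s_i$ vanish, and put $\kappa=(D/\delta)^2$. By (8), $\Psi(t)$ lies between $m\ln_+(t/\delta)$ and twice this number. Minimizing in (4) gives, for every modulus,

$$T\asymp\begin{cases}\kappa,&\kappa\le m,\\ m\ln(e\kappa/m),&\kappa>m.\end{cases}$$

The case $m=n$ recovers the orders $\varepsilon^{-2}$ for Lipschitz maps and $\varepsilon^{-2/\nu}$ for Hölder maps. For a fixed rank $m$, the count is logarithmic in $D/\delta$ and independent of $n$.

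**Problem 2 (polynomial decay).** Let $s_i=Li^{-\alpha}$ and $\omega(t)=t^\nu$, with $\alpha\ge0$ and $0<\nu\le1$. Put $m=(D/\delta)^{2(1+\nu)/(1+\nu+2\alpha)}$. At $t=D/\sqrt m$, we have $h(t)/h(\delta)=m^\alpha$, so $T\le1+(1+\alpha)m$. If $n\ge m$, then $T\ge m/e^2$. Indeed, either $t\le eD/\sqrt m$, or each of the first $\lfloor m\rfloor$ terms of $\Psi(t)$ is at least $1$.

Algorithm 2 therefore needs

$$O\Big((LD^\nu/\varepsilon)^{\frac{2(1+\nu)}{\nu(1+\nu+2\alpha)}}\Big)$$

evaluations in every dimension, with a constant depending on $\alpha$ and $\nu$. This order is optimal in high dimension. For Lipschitz maps, it is $(LD/\varepsilon)^{2/(1+\alpha)}$, and by Theorem 3(b) it is then optimal even among monotone maps. For example, $\alpha=1$ reduces the exponent from $2$ to $1$.

**Problem 3 (exponential decay).** Let $s_i=Le^{-\alpha(i-1)}$ with fixed $\alpha>0$. Taking $t=D$ in (4) gives $T=O(\ln^2(eD/\delta))$, for every modulus and every dimension.

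## 5. Conclusions

We have given a modified PRP method for convex-constrained equations whose analysis requires only continuity and the Minty condition. It adapts to an unknown spectrum and an unknown modulus of continuity. With an initial radius of the right order, its evaluation count is optimal among deterministic methods on each such class, up to constant factors in the count and the residual.

For monotone Lipschitz maps with irregular spectra, a doubly logarithmic gap remains, and we prove no lower bound for randomized methods. The method also stores its cuts and solves (6) at each iteration, so its iterations cost more than those of [1]. It is intended for problems in which evaluating $F$ is the main expense. We have not tested it numerically.

## References

[1] H. Guan and S. Wang, "A modified conjugate gradient method for solving large-scale nonlinear equations," *Mathematical Problems in Engineering*, 2021.

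[2] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369, Kluwer, 1998.

[3] C. Wang, Y. Wang, and C. Xu, "A projection method for a system of nonlinear monotone equations with convex constraints," *Mathematical Methods of Operations Research*, vol. 66, pp. 33–46, 2007.

[4] Y. Xiao and H. Zhu, "A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing," *Journal of Mathematical Analysis and Applications*, vol. 405, pp. 310–319, 2013.

[5] Y. Ou and L. Li, "A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations," *Numerical Algorithms*, vol. 93, 2023.

[6] J. Jin, H. Wang, and K. Deng, "Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations," arXiv:2403.14924, 2024.

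[7] K. Hamiss, M. Alshahrani, and M. N. Syed, "Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity," arXiv:2605.15570, 2026.

[8] M. Kimiaei, S. Shabani, and M. Breuß, "Subspace methods for min-max problems," arXiv:2609.17375, 2026.

[9] C. D. Dang and G. Lan, "On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators," *Computational Optimization and Applications*, vol. 60, pp. 277–310, 2015.

[10] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition," arXiv:2504.03432, 2025.

[11] T. Yoon and E. K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm," in *Proceedings of ICML*, 2021.

[12] O. Axelsson and G. Lindskog, "On the rate of convergence of the preconditioned conjugate gradient method," *Numerische Mathematik*, vol. 48, pp. 499–523, 1986.

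[13] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, "Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization," arXiv:2312.03218, 2023.

[14] N. Z. Shor and N. G. Zhurbenko, "A minimization method using the operation of extension of the space in the direction of the difference of two successive gradients," *Cybernetics*, vol. 7, 1971.

[15] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "A second-order perceptron algorithm," *SIAM Journal on Computing*, vol. 34, pp. 640–668, 2005.

[16] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh, "The method of inscribed ellipsoids," *Soviet Mathematics Doklady*, vol. 37, pp. 226–230, 1988.

[17] Y. T. Lee, A. Sidford, and S. C.-W. Wong, "A faster cutting plane method and its implications for combinatorial and convex optimization," arXiv:1508.04874, 2015.

[18] "Optimal oracle complexity across all dimensions with quadratic work per iteration," arXiv:2612.37288, 2026.

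[19] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
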